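# A Short Proof for Degree Constrained Graph Orientation with Convex Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $G$ be an undirected graph with $n$ vertices and $m$ edges, in which every vertex has a lower and an upper bound on its outdegree and pays a penalty for violating them. Asahiro, Jansson, Miyano and Ono showed that, for convex penalties, an orientation of minimum total penalty can be found in $O(m^{1.5}\min\{\log(nC),\Delta^{0.5}\})$ time, where $\Delta$ is the maximum degree and $C$ is the largest penalty. Their proof calls on a cost scaling algorithm for network flows. We give a short, self-contained proof of the stronger bound $O(m^{1.5})$, assuming as they do that a penalty can be evaluated in constant time. The algorithm sorts the marginal penalties once and then repeats a four-line search, adapted from the online matching algorithm of Bosek, Leniowski, Sankowski and Zych. Its analysis rests on one induction about vertex sets.

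## 1. Introduction

### 1.1 Problem and summary of results

Let $G=(V,E)$ be an undirected graph with $|V|=n$ and $|E|=m$. Parallel edges are permitted. Isolated vertices do not affect the problem, so we assume that there are none. We write $d(v)$ for the number of edges at $v$, and $\Delta$ for the largest such number. An *orientation* $\Lambda$ selects one end of each edge as its tail. The *outdegree* $d^+_\Lambda(v)$ counts the edges with tail $v$.

Each vertex $v$ comes with integers $a_v\le b_v$. We are also given a non-negative convex function $g$ with $g(0)=0$. A vertex $v$ of outdegree $x$ pays

$$f_v(x)=g(\max\{a_v-x,\ 0,\ x-b_v\}).$$

*Minimum Penalty Degree Constrained Orientation* (MPDCO) with convex penalty [1] asks for an orientation minimizing $\sum_v f_v(d^+_\Lambda(v))$. Evaluating a penalty, and subtracting or comparing two values, take constant time.

The only property of $f_v$ that we need is convexity: the differences

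$$w(v,i)=f_v(i)-f_v(i-1)\qquad(1\le i\le d(v))$$

are non-decreasing in $i$. This holds because $g$ is convex and non-decreasing, and its argument is convex in $x$. For example, if $d(v)=5$, $a_v=2$, $b_v=3$ and $g(x)=x^2$, the differences are $-3,-1,0,1,3$.

The main theorem of [1] solves MPDCO with convex penalty in $O(m^{1.5}\min\{\log(nC),\Delta^{0.5}\})$ time, where $C$ is the largest penalty. We prove the following.

(1) MPDCO with convex penalty can be solved deterministically in $O(m^{1.5})$ time. This implies both bounds of that theorem, and it holds for arbitrary convex functions $f_v$ that can be evaluated in constant time.

(2) If $G$ has no parallel edges, changing one parameter gives the bound $O(mn^{2/3})$ as well.

Section 1.2 reviews earlier work and identifies the ideas that we borrow. Section 2 contains the algorithm and its entire analysis, which relies on no outside result except that sorting takes $O(m\log m)$ time. Section 3 concludes.

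### 1.2 Related work

Asahiro et al. [1] reduce MPDCO to convex cost flow and apply the algorithm of Gabow and Tarjan [10]. The reduction is short, but the time bound comes from [10], which uses cost scaling, approximately optimal dual variables, and two alternating kinds of search. Borsik and Madarasi [5] treat arbitrary convex $f_v$, also by a reduction to minimum cost flow. Asymptotically faster flow algorithms exist for polynomially bounded integer costs [7, 14], but they are far more involved. Our aim is simplicity, and we do not claim the fastest running time.

Direct methods are known for related problems. Borradaile et al. [4] lexicographically minimize the sorted indegree sequence by reversing paths, in quadratic time. For semi-matchings in a bipartite graph with $N$ vertices and $M$ edges, Fakcharoenphol, Laekhanukit and Nanongkai [8] obtain $O(M\sqrt N\log N)$ time by divide and conquer on top of Dinitz's algorithm.

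The work closest to ours is that of Bosek, Leniowski, Sankowski and Zych [6]. They maintain a maximum bipartite matching, while the vertices of one side arrive, in $O(M\sqrt N)$ total time. (Shortest augmenting paths give $O(M\sqrt{N\log N})$ by a separate analysis [2].) Keeping ranks, searching the least rank first, and showing that $O(\sqrt N)$ ranks suffice are their ideas. Our procedure TAKE should be regarded as their search adapted to orientations. As we recall it, their bound on the ranks is proved with disjoint alternating paths and Menger's theorem. Lemma 2 below is a counterpart for cuts, and needs neither.

The other ingredients are classical: the greedy rule for separable convex allocation [9], the language of bids [3], the choice of a small cut among level sets [11, 13], and the scanning pointer of [12]. Our contribution is the short analysis in Section 2.2, and the resulting proof of the theorem of [1] without flows, scaling or blocking phases.

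## 2. An $O(m^{1.5})$ time algorithm for convex penalty

We raise the outdegrees one unit at a time, cheapest unit first. Each attempt is a search with a fixed cutoff, which makes the time bound easy. The point to prove is that the cutoff never causes a wrong rejection.

**[Theorem 1]** Let $G$ be a graph with $m$ edges and no isolated vertices, possibly with parallel edges. For each vertex $v$, let $f_v$ be a convex function on $\{0,\dots,d(v)\}$ that can be evaluated in constant time. Then an orientation minimizing $\sum_v f_v(d^+_\Lambda(v))$ can be found in $O(m^{1.5})$ time. In particular, this holds for MPDCO with convex penalty.

### 2.1 The algorithm

Let $L=\lceil\sqrt m\,\rceil$. The $2m$ pairs $(v,i)$ with $1\le i\le d(v)$ are called *slots*, and $w(v,i)$ is the *weight* of $(v,i)$.

During the computation, each edge is either *free* or *owned* by one of its ends. Let $d^+(v)$ be the number of edges that $v$ currently owns. Each edge $e$ also has an integer *rank* $r(e)$. The *height* $h(v)$ of a vertex is the least rank of an edge at $v$, whoever owns that edge.

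**Algorithm 1**

1. Make every edge free, with rank $0$.
2. For each slot $(v,i)$, in non-decreasing order of weight, call TAKE$(v,2L)$. The slot is *accepted* if the call returns true, and *rejected* otherwise.
3. Orient every edge away from its owner.

**Procedure** TAKE$(v,k)$

- **T1.** If $h(v)\ge k$, return false.
- **T2.** Choose an edge $e$ at $v$ of least rank, and increase $r(e)$ by one.
- **T3.** If $e$ is free, or if TAKE$(u,r(e))$ returns true for the owner $u$ of $e$, make $v$ the owner of $e$ and return true.
- **T4.** Go to T1.

The case $u=v$ in T3 is allowed and needs no special treatment.

A call made by Algorithm 1 itself is a *request*. An execution of T2 is a *bid* by $v$ for $e$, and its *value* is the new rank of $e$. Thus a bid of value $j$ is made at height $j-1$. The bid is *pending* until T3 is finished. It then *wins* if T3 returns true, and *loses* otherwise. We note two facts.

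**(A)** Ranks and heights never decrease. Every bid made inside TAKE$(v,k)$, at any depth, has value at most $k$. So ranks never exceed $2L$, and the algorithm terminates. Also, while a bid of value $j$ for $e$ is pending, all new bids have value at most $j$, and hence none of them is for $e$.

**(B)** Owners change only when a bid reaches a free edge. All pending bids then win, and the request ends with no further execution of T1. These bids are for distinct edges by (A), and each of them except the innermost takes an edge from the next bidder. So a successful request at $v$ increases $d^+(v)$ by one and preserves all other outdegrees. An unsuccessful request changes no owner.

### 2.2 Rejected slots

For $Y\subseteq V$, let $E(Y)$ be the set of edges with at least one end in $Y$. An *exit* of $Y$ is an edge of $E(Y)$ that is not owned by a vertex of $Y$. The number of exits is

$$|E(Y)|-\sum_{v\in Y}d^+(v). \tag{1}$$

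By (B), this number never increases from one request to the next, and each successful request at a vertex of $Y$ lowers it by one. We shall show that the vertex of a rejected slot lies in a set without exits.

Let $H_j=\{v\mid h(v)\ge j\}$. A *$j$-moment* is an execution of T1 at which every vertex with an unfinished call of TAKE, including the current call, lies in $H_j$.

**[Lemma 1]** Let $j\ge1$. At a $j$-moment, every exit of $H_j$ has rank exactly $j$, and its owner won it in an earlier request by a bid of value $j$.

*Proof.* Let $e$ be an exit of $H_j$. Then $r(e)\ge j\ge1$, so $e$ has received a bid and is not free. Its owner $u$ satisfies $h(u)<j$.

Consider the latest bid for $e$, whose value is $r(e)$. By (A), all earlier bids for $e$ were finished before it was made. If it were pending, $u$ would have an unfinished call. If it had lost, TAKE$(u,r(e))$ would have returned false. Either case gives $h(u)\ge j$, a contradiction.

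So the bid won, and by (B) it belongs to an earlier request. It was made by $u$ at height $r(e)-1$. Hence $r(e)-1\le h(u)<j$, which gives $r(e)=j$. □

**[Lemma 2]** Let $L\le j\le 2L$. At every $j$-moment, some set containing $H_j$ has at most $2L-j$ exits.

*Proof.* We use induction on $j$. An $L$-moment is an $i$-moment for each $i=1,\dots,L$, so by Lemma 1 no two of $H_1,\dots,H_L$ share an exit. One of these sets therefore has at most $m/L\le L$ exits, and it contains $H_L$.

Now let $j>L$ and fix a $j$-moment. If $H_j$ has no exit, we are done. Otherwise, by Lemma 1, some bid of value $j$ has won in an earlier request. Among all such bids take the one made last, and let $t$ be the execution of T1 just before it.

At time $t$ the current vertex has height $j-1$. Every enclosing call has a pending bid of value at least $j$ by (A), so its vertex has height at least $j-1$. Thus $t$ is a $(j-1)$-moment. By induction, there is a set $Y$ that, at time $t$, contains $H_{j-1}$ and has at most $2L-j+1$ exits. This set has two further properties.

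- It contains the vertex whose request was running at time $t$. That request has since succeeded, so by (1) the set $Y$ now has at most $2L-j$ exits.
- It contains every vertex that has won by a bid of value $j$ so far. Indeed, by the choice of $t$, each such vertex had reached height $j-1$ by time $t$.

Return to the fixed $j$-moment. By Lemma 1 and the second property, every exit of $H_j$ is owned by a vertex of $Y$. Hence every exit of $Y\cup H_j$ is an exit of $Y$. By the first property, $Y\cup H_j$ is the required set. □

When a request at $v$ fails, its last execution of T1 is a $2L$-moment, because $h(v)\ge 2L$ and no other call is unfinished. Lemma 2 with $j=2L$ gives the following.

**[Corollary 1]** When a slot $(v,i)$ is rejected, $v$ lies in a set without exits.

### 2.3 Optimality and running time

*Proof of Theorem 1.* Let $\Lambda$ be any orientation. Say that $\Lambda$ *uses* the slots $(v,i)$ with $i\le d^+_\Lambda(v)$. It uses $m$ slots, and its penalty is $\sum_v f_v(0)$ plus their total weight.

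Fix a prefix $P$ of the sorted list of slots, and let $p(v)$ be the number of slots of $v$ in $P$. Consider the state just after $P$ has been processed. A set without exits never acquires one, and a union of such sets has none. So by Corollary 1, a single set $Y$ without exits contains the vertices of all slots rejected so far. By (B) and (1), the number of accepted slots in $P$ is

$$\sum_{v\in V}d^+(v)=|E(Y)|+\sum_{v\notin Y}p(v).$$

The orientation $\Lambda$ uses at most $|E(Y)|$ slots at vertices of $Y$, and at most $p(v)$ slots of $P$ at any other vertex $v$. Therefore *in every prefix, the algorithm accepts at least as many slots as $\Lambda$ uses.*

Applied to the whole list, this shows that $m$ slots are accepted, so every edge ends with an owner. It also shows that, for each $q$, the $q$-th accepted slot comes no later in the list than the $q$-th slot used by $\Lambda$. So the accepted slots weigh no more in total than those used by $\Lambda$. At each vertex, the output orientation uses as many slots as were accepted there, and by convexity it uses the lightest ones. Its penalty is thus at most that of $\Lambda$.

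It remains to bound the time. Sorting takes $O(m\log m)$ time. Each bid raises a rank, so there are at most $2Lm$ bids and at most $2Lm+2m$ calls.

To find $h(v)$ and an edge of that rank, keep a counter $\ell_v$, initially $0$, and a pointer into the edge list of $v$. Advance the pointer until it is at an edge of rank $\ell_v$. Whenever it runs off the list, increase $\ell_v$ and restart from the front. Ranks never decrease, so every edge already passed has rank greater than $\ell_v$, and $\ell_v\le h(v)\le 2L$ always holds. The list of $v$ is therefore scanned at most $2L+1$ times in the whole run. The total time is $O(m\log m+Lm)=O(m^{1.5})$. □

**[Remark 2]** The value of $L$ matters for correctness only in the base case of Lemma 2. Suppose that $G$ has no parallel edges, and take $L=\lceil n^{2/3}\rceil$. Let $n_i$ be the number of vertices of height $i$ at an $L$-moment. By Lemma 1, for $1\le i\le L$, each exit of $H_i$ joins a vertex of height $i$ to one of height $i-1$. Some such $i$ has $n_{i-1}+n_i\le 2n/L$, and then $H_i$ has at most $n_{i-1}n_i\le(n/L)^2\le L$ exits. The running time becomes $O(mn^{2/3})$. This is the count used for unit capacity networks in [11, 13].

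**[Remark 3]** The proof of Theorem 1 applies unchanged to hypergraph orientation, where each hyperedge is assigned to one of its vertices. With $m$ hyperedges of total size $S$ there are $S$ slots, and the time is $O(S\sqrt m+S\log S)$. This is $O(m^{1.5})$ when the hyperedges have bounded size.

## 3. Concluding remarks

We have shown that one sort and one capped search per slot solve MPDCO with convex penalty in $O(m^{1.5})$ time. The penalties enter the computation only through the order of the slots, which is why $C$ does not appear in the bound.

The cutoff $2L$ is made of two equal parts. The first $L$ levels produce a set with at most $L$ exits, and each of the next $L$ levels removes one exit. It would be interesting to know whether a much smaller cutoff suffices for natural graph classes, such as planar graphs.
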